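\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lawto}{\xrightarrow{\ \mathrm{law}\ }}
\newcommand{\OP}{\mathrm O_{\mathbb P}}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{Fluctuations of Haar-rotated spikes by Rayleigh quotients:\\
a short proof of the transition at $p^2\asymp n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ Gaussian samples with the random covariance
$A_p+O_pB_pO_p^*+\sigma^2I_p$, where $A_p$ and $B_p$ have fixed ranks and $O_p$
is a Haar matrix. Sakuma and Valeau found the limit law of each outlying sample
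eigenvalue and showed that it changes at $p^2\asymp n$. We give a short and
self-contained proof of their result, in the real and the complex case, by one
argument for all four of their regimes. We write down an approximate eigenvector
for the population matrix and another for the sample matrix, and we compute
their Rayleigh quotients. The second vector is a geometric sequence in a basis
which makes the data bidiagonal. This gives a single expansion of the outlier,
with a Haar term, an independent sampling term, and a remainder of order
$p^{-2}+n^{-1}$. The proof of the expansion uses no resolvent, no Stieltjes
transform and no quoted limit theorem on random matrices.
\end{abstract}

{\small
\noindent\textbf{2020 Mathematics Subject Classification.}
Primary 60B20; Secondary 60F05, 15A42.
\par\smallskip
\noindent\textbf{Keywords.}
Spiked covariance model; Haar matrices; outliers; bidiagonal model;
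Rayleigh quotient.\par}

\section{Introduction}

When some spikes of a population covariance matrix point in random directions,
an outlying sample eigenvalue is perturbed twice: by the random orientation, at
the scale $1/p$, and by the sampling, at the scale $n^{-1/2}$. Sakuma and
Valeau \cite{sv} determined how the two effects combine. Their proof has one
argument for the population eigenvalues and three for the sample eigenvalues,
depending on the relative growth of $p$ and $n$.

In this paper we replace these four arguments by two uses of one elementary
fact. If a unit vector solves the eigenvalue equation of a Hermitian matrix up
to an error $\varepsilon$, near an isolated eigenvalue, then its Rayleigh
quotient gives that eigenvalue up to $\mathrm O(\varepsilon^2)$.

\subsection{The classical spiked covariance model}

Suppose first that the population covariance is deterministic and differs from
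$\sigma^2I_p$ by a matrix of fixed rank \cite{johnstone}, and that $p/n\to c>0$.
Put
\[
  \phi_c(\theta)=(\sigma^2+\theta)\Bigl(1+\frac{c\sigma^2}{\theta}\Bigr),
  \qquad
  V_c(\theta)=(\sigma^2+\theta)^2\Bigl(1-\frac{c\sigma^4}{\theta^2}\Bigr).
\]
A simple population eigenvalue $\sigma^2+\theta$ with $\theta>\sigma^2\sqrt c$,
called supercritical, creates a sample outlier near $\phi_{p/n}(\theta)$
\cite{bbp,bs}. For Gaussian data the outlier is asymptotically normal with
variance $\kappa V_c(\theta)/n$ \cite{bbp,paul,by}. Here and below, $\kappa=2$
over the field $\mathbb F=\mathbb R$ and $\kappa=1$ over $\mathbb F=\mathbb C$.

\subsection{The model studied in this paper}\label{ss:model}

We keep the setting of \cite{sv}. Fix $\sigma^2>0$, integers $r,s\ge1$, and
$K=r+s$ distinct positive numbers
$\alpha_1,\dots,\alpha_r,\beta_1,\dots,\beta_s$. Their decreasing rearrangement
is $\theta_1>\dots>\theta_K$. For two deterministic orthonormal families $(a_i)$
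and $(b_j)$ in $\mathbb F^p$, and a Haar orthogonal or unitary matrix $O_p$, set
\[
  A_p=\sum_{i=1}^r\alpha_ia_ia_i^*,\qquad
  B_p=\sum_{j=1}^s\beta_jb_jb_j^*,\qquad
  \Sigma_p=A_p+O_pB_pO_p^*+\sigma^2I_p .
\]
Given $O_p$, the columns of the $p\times n$ data matrix $X_p$ are independent
centered Gaussian vectors with covariance $\Sigma_p$, circular if
$\mathbb F=\mathbb C$. The $\ell$-th largest eigenvalues of $\Sigma_p$ and of
$\widehat\Sigma_p=n^{-1}X_pX_p^*$ are denoted by $\lambda_{p,\ell}$ and
$\widehat\lambda_{p,\ell}$.

\subsection{Main results}

Let $g_{ij}$ be independent standard Gaussian variables in $\mathbb F$, so that
$\mathbb E|g_{ij}|^2=1$, and let $G_\ell\sim\mathcal N(0,1)$ be independent of
them. Define
\begin{equation}\label{e:W}
  W_\ell=\sum_{j=1}^s\frac{\alpha_i\beta_j}{\alpha_i-\beta_j}|g_{ij}|^2
  \quad\text{if }\theta_\ell=\alpha_i,
  \qquad
  W_\ell=\sum_{i=1}^r\frac{\alpha_i\beta_j}{\beta_j-\alpha_i}|g_{ij}|^2
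  \quad\text{if }\theta_\ell=\beta_j .
\end{equation}
Table~\ref{tab} lists the limits found in \cite{sv}. Its last two rows are the
main theorem of that paper, \cite[Theorem~3.1]{sv}. We obtain the whole table,
under the same hypotheses, from the expansion in Theorem~\ref{t:main}.

\begin{table}[H]
\centering\small
\caption{Limits in law of
$\Delta_p=\widehat\lambda_{p,\ell}-\phi_{p/n}(\theta_\ell)$ after rescaling.}
\label{tab}
\smallskip
\begin{tabular}{@{}lll@{}}
\toprule
Regime & $\sqrt n\,\Delta_p$ & $p\,\Delta_p$\\
\midrule
$p/n\to c>0$, $\theta_\ell>\sigma^2\sqrt c$
 & $\sqrt{\kappa V_c(\theta_\ell)}\,G_\ell$ & diverges\\[1mm]
$p/n\to0$, $p^2/n\to\infty$
 & $\sqrt{\kappa V_0(\theta_\ell)}\,G_\ell$ & diverges\\[1mm]
$p^2/n\to\tau\in(0,\infty)$
 & $\tau^{-1/2}W_\ell+\sqrt{\kappa V_0(\theta_\ell)}\,G_\ell$
 & $W_\ell+\sqrt{\kappa\tau V_0(\theta_\ell)}\,G_\ell$\\[1mm]
$p^2/n\to0$ & diverges & $W_\ell$\\
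\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{The original proof.}
In \cite{sv} the population eigenvalues are expanded in convergent power series
(Appendix~B there), following Collins, Fujie, Hasebe, Leid and Sakuma
\cite{cfhls}, who treated general polynomials in the unitary case. For
$p^2/n\to\tau<\infty$ the sample eigenvalue is expanded to second order, with
the help of a quoted operator-norm bound. For $p/n\to0$ and $p^2/n\to\infty$ a
central limit theorem is proved from a Schur complement, uniform resolvent
estimates and the Marchenko--Pastur equation (Appendix~C there). For
$p/n\to c>0$ the theorem of Bai and Yao \cite{by} is quoted. Johnstone and Yang
\cite{jy} give an exposition of the Schur complement method, and Liu et al.\
\cite{liu} prove a central limit theorem for deterministic spikes in which $p/n$
need not converge.

\textbf{Bidiagonal models.}
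The reduction of a Gaussian matrix to bidiagonal form goes back to Trotter
\cite{trotter} and Silverstein \cite{silverstein}, who used it to bound the
extreme eigenvalues; see also \cite{de02}. The closest work to our method is
that of Bloemendal and Vir\'ag \cite{bv1}. They showed that one spike changes
only the corner entry of the bidiagonal matrix, and they used this to study the
critical window. For several spikes they introduced a band model \cite{bv2}.
Bloemendal's thesis \cite{thesis}, which we cite from memory, also contains a
heuristic for the supercritical case, and we claim no priority for the idea of
reading an outlier from this model. Dumitriu and Edelman \cite{de05} linearized
eigenvalues around a deterministic tridiagonal matrix, for $\beta$-ensembles of
fixed size with $\beta\to\infty$. The Jacobi matrices of spiked covariance
models are studied for algorithmic purposes in \cite{dt,adt}.

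\textbf{Rayleigh quotients.}
The quadratic error bound in Lemma~\ref{l:ray} is a form of the classical
Kato--Temple inequality \cite{temple,kato}.

\textbf{Our contribution.}
The limit laws are those of \cite{sv}, and the two tools above are known. We
contribute the proof which combines them, together with its remainder estimate.
The approximate eigenvector that we use for the sample matrix ignores both the
other spikes and the Haar displacement of its own spike. For this reason we need
no band model, no conditional limit theorem, and no distinction between regimes.

\subsection{Organization of the paper}

Section~\ref{s:pre} fixes the notation and proves the two tools.
Section~\ref{s:main} states the results, Section~\ref{s:proofs} proves them, and
Section~\ref{s:disc} comments on the scope of the method.

\section{Notation and preliminaries}\label{s:pre}

\subsection{Conventions}

All limits are taken as $p\to\infty$, with $n=n(p)\to\infty$. In the real case,
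``unitary'' means orthogonal. The symbol $\|\cdot\|$ denotes the Euclidean or the
operator norm, and error terms in vector identities refer to this norm. ``With
high probability'' means with probability tending to one. A standard Gaussian
vector or matrix has independent standard Gaussian entries in $\mathbb F$.

The eigenvalues of a Hermitian matrix $H$ are $\mu_1(H)\ge\mu_2(H)\ge\cdots$. By
the min--max principle, $H\le H'$ implies $\mu_j(H)\le\mu_j(H')$, and
\begin{equation}\label{e:rank}
  \operatorname{rank}(H-H')\le k\quad\Longrightarrow\quad
  \mu_{j+k}(H)\le\mu_j(H').
\end{equation}
If $u$ is a unit vector and $\pi_j$ are the squared moduli of its coordinates in
an orthonormal eigenbasis of $H$, then $\sum_j\pi_j=1$ and, for real $t$,
\begin{equation}\label{e:spec}
  u^*Hu=\sum_j\pi_j\mu_j(H),\qquad
  \|(H-t)u\|^2=\sum_j\pi_j(\mu_j(H)-t)^2 .
\end{equation}

\subsection{Approximate eigenvectors}

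\begin{lem}[Rayleigh quotients]\label{l:ray}
Let $H_p$ be random Hermitian matrices, let $t_1>\dots>t_L>t_*$ be constants,
and let $\varepsilon_p\to0$. Assume that $\mu_{L+1}(H_p)\le t_*$ with high
probability. Assume also that for each $\ell\le L$ there are numbers
$t_{p,\ell}\to t_\ell$ and random unit vectors $u_\ell$ with
$\|(H_p-t_{p,\ell})u_\ell\|=\OP(\varepsilon_p)$. Then
\[
  \mu_\ell(H_p)=u_\ell^*H_pu_\ell+\OP(\varepsilon_p^2),\qquad \ell\le L .
\]
\end{lem}

\begin{proof}
Write $\mu_j=\mu_j(H_p)$. By \eqref{e:spec}, each $t_{p,\ell}$ is within
$\OP(\varepsilon_p)$ of an eigenvalue. With high probability these $L$
eigenvalues are strictly decreasing and exceed $t_*$, so they are
$\mu_1,\dots,\mu_L$. Fix $\ell$ and put $t=t_{p,\ell}$. For some constant
$\delta>0$, with high probability $|\mu_\ell-t|\le\delta\le|\mu_j-t|$ for all
$j\ne\ell$. Then $|\mu_j-\mu_\ell|\le2|\mu_j-t|\le2(\mu_j-t)^2/\delta$ for
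$j\neq\ell$, and \eqref{e:spec} gives
\[
  |u_\ell^*H_pu_\ell-\mu_\ell|\le\sum_{j\ne\ell}\pi_j|\mu_j-\mu_\ell|
  \le\frac2\delta\,\|(H_p-t)u_\ell\|^2 .\qedhere
\]
\end{proof}

\subsection{The bidiagonal form of a Gaussian matrix}

Let $\chi(N)$ be the law of the norm of a standard Gaussian vector in
$\mathbb F^N$. If $\xi\sim\chi(N-j)$ with $0\le j<N$, then $\xi^2$ is a sum of
$N-j$ i.i.d.\ variables of mean $1$ and variance $\kappa$. The identity
$\xi-\sqrt N=(\xi^2-N)/(\xi+\sqrt N)$ and the usual central limit theorem give
\begin{equation}\label{e:chi}
  \mathbb E|\xi-\sqrt N|\le\sqrt\kappa+j,
  \qquad
  \xi-\sqrt N\lawto\mathcal N(0,\kappa/4)\quad(N\to\infty,\ j\text{ fixed}).
\end{equation}

\begin{lem}[Bidiagonal form \cite{silverstein,bv1}]\label{l:bid}
Let $Y$ be a standard Gaussian $d\times n$ matrix, with rows and columns numbered
from $0$. Then $Y=PJQ^*$, where $P,J,Q$ are measurable functions of $Y$, the
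matrices $P$ and $Q$ are unitary, $Pe_0=e_0$, and the only nonzero entries of $J$
are the independent variables
\[
  J_{jj}\sim\chi(n-j),\qquad J_{j+1,j}\sim\chi(d-1-j).
\]
Moreover, $\|Y\|\le(1+\oP(1))(\sqrt n+\sqrt d)$ as $d,n\to\infty$.
\end{lem}

\begin{proof}
Multiply $Y$ on the right by a unitary matrix, depending only on row $0$, which
turns this row into $(J_{00},0,\dots,0)$, where $J_{00}$ is its norm. The other
rows remain standard Gaussian and independent of row $0$. Multiply them on the
left by a unitary matrix, depending only on their first column, which turns this
column into $(J_{10},0,\dots,0)^\top$, where $J_{10}$ is its norm. The lower
right $(d-1)\times(n-1)$ block is standard Gaussian and independent of
$(J_{00},J_{10})$. Repeat on this block until it is empty. No left factor acts on
the top row of the current block, so the entries already obtained are preserved
and $Pe_0=e_0$.

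Next, $\|Y\|=\|J\|\le\max_jJ_{jj}+\max_jJ_{j+1,j}$. The first maximum has at most
$n$ terms, each stochastically dominated by $\chi(n)$. By Chernoff's bound, for
fixed $\eta>0$ each term exceeds $(1+\eta)\sqrt n$ with probability exponentially
small in $n$. The same holds for the second maximum with $d$ in place of $n$, and
a union bound concludes.
\end{proof}

\section{Main results}\label{s:main}

\subsection{One expansion for all regimes}

\begin{thm}[Expansion of an outlier]\label{t:main}
In the model of Section~\ref{ss:model}, let $p/n\to c\in[0,\infty)$ and
$\theta_\ell>\sigma^2\sqrt c$. Then
\begin{equation}\label{e:main}
  \widehat\lambda_{p,\ell}-\phi_{p/n}(\theta_\ell)
  =\Bigl(1-\frac{p\,\sigma^4}{n\,\theta_\ell^2}\Bigr)\frac{W_{p,\ell}}{p}
  +\sqrt{\kappa V_c(\theta_\ell)}\,\frac{G_{p,\ell}}{\sqrt n}
  +\OP\Bigl(\frac1{p^2}+\frac1n\Bigr),
\end{equation}
where $W_{p,\ell}$ and $G_{p,\ell}$ are independent for each $p$,
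$W_{p,\ell}\lawto W_\ell$, and $G_{p,\ell}\lawto\mathcal N(0,1)$.
\end{thm}

When $c=0$, every spike satisfies the hypothesis. The next corollary contains
Theorems~3.1, 3.4 and~3.5(ii) and Propositions~3.6 and~3.7 of \cite{sv}.

\begin{cor}[The transition at $p^2\asymp n$]\label{c:main}
Assume in addition that $p^2/n\to\tau\in[0,\infty]$, and let $\Delta_p$ be the
left side of \eqref{e:main}.
\begin{enumerate}
\item[\textnormal{(i)}] If $\tau<\infty$, then
$p\,\Delta_p\lawto W_\ell+\sqrt{\kappa\tau V_0(\theta_\ell)}\,G_\ell$, that is,
\[
  p\bigl(\widehat\lambda_{p,\ell}-\sigma^2-\theta_\ell\bigr)\lawto
  W_\ell+\sqrt{\kappa\tau V_0(\theta_\ell)}\,G_\ell
  +\tau\frac{\sigma^2(\sigma^2+\theta_\ell)}{\theta_\ell}.
\]
\item[\textnormal{(ii)}] If $\tau>0$, then $\sqrt n\,\Delta_p\lawto
\tau^{-1/2}W_\ell+\sqrt{\kappa V_c(\theta_\ell)}\,G_\ell$, with
$\infty^{-1/2}=0$.
\item[\textnormal{(iii)}] In probability, $\sqrt n\,|\Delta_p|\to\infty$ if
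$\tau=0$, and $p\,|\Delta_p|\to\infty$ if $\tau=\infty$.
\end{enumerate}
\end{cor}

\subsection{The rest of the spectrum in the proportional regime}\label{ss:rest}

The other parts of \cite[Theorem~3.5]{sv} do not concern outliers. For
completeness we derive them from the corresponding classical facts for a matrix
without spikes. Let $Z$ be a standard Gaussian $p\times n$ matrix with
$p/n\to c\in(0,\infty)$, and put
\[
  m_{p,n}=\frac{\sigma^2}{n}\bigl(\sqrt{n-1}+\sqrt p\bigr)^2,\qquad
  s_{p,n}=\frac{\sigma^2}{n}\bigl(\sqrt{n-1}+\sqrt p\bigr)
  \Bigl(\frac1{\sqrt{n-1}}+\frac1{\sqrt p}\Bigr)^{1/3}.
\]
\begin{itemize}
\item[(MP)] The empirical spectral distribution of $\sigma^2ZZ^*/n$ converges
weakly, almost surely, to the Marchenko--Pastur law, whose support ends at
$\sigma^2(1+\sqrt c)^2$ \cite[Chapter~3]{book}.
\item[(TW)] The variable $(\mu_1(\sigma^2ZZ^*/n)-m_{p,n})/s_{p,n}$ converges in
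law to the Tracy--Widom law of index $2/\kappa$ \cite{johansson,johnstone}.
\end{itemize}
These two facts are used only for the following proposition.

\begin{prop}[Non-outlying eigenvalues]\label{p:rest}
Let $p/n\to c\in(0,\infty)$.
\begin{enumerate}
\item[\textnormal{(i)}] The conclusion of \textnormal{(MP)} holds for
$\widehat\Sigma_p$.
\item[\textnormal{(ii)}] If $\theta_\ell\le\sigma^2\sqrt c$, then
$\widehat\lambda_{p,\ell}\to\sigma^2(1+\sqrt c)^2$ in probability.
\item[\textnormal{(iii)}] If $\theta_K>\sigma^2\sqrt c$, then
$(\widehat\lambda_{p,K+1}-m_{p,n})/s_{p,n}$ has the limit law in
\textnormal{(TW)}, and
$\widehat\lambda_{p,K+1}=\sigma^2(1+\sqrt{p/n})^2+\OP(n^{-2/3})$.
\end{enumerate}
\end{prop}

\section{Proofs}\label{s:proofs}

Dividing $\Sigma_p$ by $\sigma^2$, we may assume $\sigma^2=1$. We separate the
two sources of randomness, and then apply Lemma~\ref{l:ray} to each of them.

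\subsection{Reduction to a standard Gaussian matrix}\label{ss:red}

Choose a measurable diagonalization $\Sigma_p=U_p\Lambda_pU_p^*$, with
$\Lambda_p=\diag(\lambda_{p,1},\dots,\lambda_{p,K},1,\dots,1)$. Given $O_p$, the
matrix $Z=\Lambda_p^{-1/2}U_p^*X_p$ is standard Gaussian, so it is independent of
$O_p$. Let $z_1,\dots,z_p$ be its rows, and set
\begin{equation}\label{e:H}
  H=\frac1n\sum_{k\le K}\lambda_{p,k}\,z_k^*z_k+\frac1n\sum_{k>K}z_k^*z_k .
\end{equation}
Since $H=n^{-1}X_p^*X_p$, we have $\widehat\lambda_{p,j}=\mu_j(H)$ for
$j\le\min(p,n)$.

\subsection{The Haar fluctuation}

Put $f_j=O_pb_j$ and $\omega_{ij}=a_i^*f_j$. Define $W_{p,\ell}$ by \eqref{e:W},
with $\sqrt p\,\omega_{ij}$ in place of $g_{ij}$.

\begin{prop}[Population spikes]\label{p:pop}
For $\ell\le K$, we have $W_{p,\ell}\lawto W_\ell$ and
\[
  \lambda_{p,\ell}=1+\theta_\ell+W_{p,\ell}/p+\OP(p^{-2}).
\]
\end{prop}

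\begin{proof}
If $\Gamma$ is a standard Gaussian $p\times s$ matrix, then
$\Gamma(\Gamma^*\Gamma)^{-1/2}$ is an orthonormal frame with a unitarily
invariant law, so it is distributed as $(f_1,\dots,f_s)$. The rows $a_i^*\Gamma$
are independent and standard Gaussian, and $\Gamma^*\Gamma/p\to I_s$ in
probability. Hence $(\sqrt p\,\omega_{ij})\lawto(g_{ij})$, which gives the first
claim.

Let $\widetilde B=\sum_j\beta_jf_jf_j^*$ and $S=A_p+\widetilde B=\Sigma_p-I_p$.
For $\theta_\ell=\alpha_i$, take
\[
  u=a_i+h,\qquad
  h=\sum_{j=1}^s\frac{\beta_j\overline{\omega_{ij}}}{\alpha_i-\beta_j}\,f_j .
\]
Then $(\alpha_i-\widetilde B)h=\widetilde Ba_i$, and therefore
$(S-\alpha_i)u=A_ph$. The quantities $\|h\|^2$ and $a_k^*h$ are quadratic in the
overlaps $\omega$, so they are $\OP(1/p)$. It follows that
$\|u\|^2=1+\OP(1/p)$, that $\|(S-\alpha_i)u\|=\OP(1/p)$, and that
\[
  u^*(S-\alpha_i)u=\alpha_i\,a_i^*h+\sum_{k=1}^r\alpha_k|a_k^*h|^2
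  =W_{p,\ell}/p+\OP(p^{-2}).
\]
For $\theta_\ell=\beta_j$, exchange the families $(\alpha_i,a_i)$ and
$(\beta_j,f_j)$. Since $\mu_{K+1}(S)=0$, Lemma~\ref{l:ray} applies to $S$ and the
$K$ vectors $u/\|u\|$, with $t_*=0$ and $\varepsilon_p=1/p$.
\end{proof}

\subsection{The sample fluctuation}

From now on, $\varepsilon_p=p^{-1}+n^{-1/2}$.

\begin{prop}[Sample spikes]\label{p:sam}
Let $p/n\to c\in[0,\infty)$, let $\theta_1>\dots>\theta_K>0$ be arbitrary, and
let $L$ be the number of $\theta_k$ above $\sqrt c$. Define $H$ by \eqref{e:H},
from a standard Gaussian matrix $Z$ and any random numbers
$\lambda_{p,k}=1+\theta_k+\OP(1/p)$. Then
\begin{equation}\label{e:edge}
  \mu_{L+1}(H)\le(1+\sqrt c)^2+\oP(1),
\end{equation}
and, for $\ell\le L$,
\begin{equation}\label{e:sam}
  \mu_\ell(H)=\phi_{p/n}(\theta_\ell)
  +\Bigl(1-\frac p{n\theta_\ell^2}\Bigr)(\lambda_{p,\ell}-1-\theta_\ell)
  +\sqrt{\kappa V_c(\theta_\ell)}\,\frac{G_{p,\ell}}{\sqrt n}
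  +\OP(\varepsilon_p^2),
\end{equation}
where $G_{p,\ell}$ is a function of $Z$ and $G_{p,\ell}\lawto\mathcal N(0,1)$.
\end{prop}

\begin{proof}
In Steps 1--4 we fix $\ell\le L$ and write
\[
  \theta=\theta_\ell,\qquad \lambda=1+\theta,\qquad
  \gamma=1+\frac p{n\theta},\qquad q=\frac{\sqrt{p/n}}{\theta}.
\]
Thus $\lambda\gamma=\phi_{p/n}(\theta)$. Since $\theta>\sqrt c$, there is a
constant $\bar q<1$ with $q\le\bar q$ for large $p$.

\step{Step 1: the bidiagonal matrix.}
Apply Lemma~\ref{l:bid} to the matrix $Y=PJQ^*$ whose $d=p-K+1$ rows are
$z_\ell,z_{K+1},\dots,z_p$, in this order. Put $T=J/\sqrt n$ and
$D=\diag(\lambda,1,\dots,1)$. Then $\|T\|=\OP(1)$. Since $P$ commutes with $D$,
\begin{equation}\label{e:split}
  H=Q\,T^*DT\,Q^*+R,\qquad
  R=\frac{\lambda_{p,\ell}-\lambda}{n}\,z_\ell^*z_\ell
   +\frac1n\sum_{k\le K,\ k\ne\ell}\lambda_{p,k}\,z_k^*z_k .
\end{equation}
Write $T=T_0+E$, where the $d\times n$ matrix $T_0$ has $1$ on the diagonal,
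$\sqrt{p/n}$ on the subdiagonal, and $0$ elsewhere. A position $(i,j)$ on these
two diagonals is determined by $i+j$, so we may write
$E_{ij}=\zeta_{i+j}/\sqrt n$ there. Explicitly, $\zeta_{2j}=J_{jj}-\sqrt n$ and
$\zeta_{2j+1}=J_{j+1,j}-\sqrt p$. These variables are real and independent, and
\eqref{e:chi} gives
\begin{equation}\label{e:zeta}
  \mathbb E|\zeta_k|\le\sqrt\kappa+K+k,\qquad
  \zeta_k\lawto\mathcal N(0,\kappa/4)\quad\text{for each fixed }k .
\end{equation}

\step{Step 2: the geometric vector.}
Let $v=(q^j)_{0\le j<n}$ and $w=(q^i)_{0\le i<d}$; their norms are bounded. By
the choice of $q$,
\[
  \sqrt{p/n}\;q^{i-1}+q^i=\lambda q^i,\qquad
  q^j+\sqrt{p/n}\;q^{j+1}=\gamma q^j .
\]
Also $(DT_0v)_0=\lambda$. So the equalities $DT_0v=\lambda w$ and
$T_0^*w=\gamma v$ hold in every coordinate of index less than $\min(d,n)$. In any
other coordinate $i$, both sides are $\mathrm O(q^i)$. Since $\min(d,n)$ is at
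least a constant multiple of $p$, the errors are exponentially small in $p$. In
particular,
\begin{equation}\label{e:geo}
  DT_0v=\lambda w+\mathrm O(p^{-2}),\qquad T_0^*w=\gamma v+\mathrm O(p^{-2}).
\end{equation}
Both $\|Ev\|$ and $\|E^*w\|$ are at most
$n^{-1/2}\sum_k\bar q^{\lfloor k/2\rfloor}|\zeta_k|$, which is $\OP(n^{-1/2})$ by
\eqref{e:zeta}. From \eqref{e:geo} we get
$DTv=\lambda w+DEv+\mathrm O(p^{-2})$, and then
\begin{equation}\label{e:res}
  (T^*DT-\lambda\gamma)v=\lambda E^*w+T^*DEv+\OP(p^{-2})=\OP(\varepsilon_p).
\end{equation}
Multiply the first equality by $v^*$ and use
$v^*T^*D=\lambda w^*+\OP(\varepsilon_p)$. This gives
\begin{equation}\label{e:quad}
  v^*(T^*DT-\lambda\gamma)v=2\lambda\,w^*Ev+\OP(\varepsilon_p^2)
  =\frac{2\lambda}{\sqrt n}\sum_kq^k\zeta_k+\OP(\varepsilon_p^2).
\end{equation}

\step{Step 3: the Haar displacement and the other spikes.}
Our approximate eigenvector is $u_\ell=Qv/\|v\|$. It is a function of $Y$, so
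$z_ku_\ell$ is a standard Gaussian variable for $k\le K$, $k\ne\ell$. Since
$Pe_0=e_0$, we have $z_\ell u_\ell=J_{00}/\|v\|$. Together with
$\|z_k\|=\OP(\sqrt n)$ and $J_{00}^2/n=1+\OP(n^{-1/2})$, this gives
\[
  \|Ru_\ell\|=\OP(\varepsilon_p),\qquad
  u_\ell^*Ru_\ell=\frac{\lambda_{p,\ell}-\lambda}{\|v\|^2}+\OP(\varepsilon_p^2).
\]
Finally, $\|v\|^{-2}=1-q^2+\mathrm O(p^{-2})$. From \eqref{e:split},
\eqref{e:res} and \eqref{e:quad} we conclude that
$\|(H-\phi_{p/n}(\theta))u_\ell\|=\OP(\varepsilon_p)$ and
\begin{equation}\label{e:ray}
  u_\ell^*Hu_\ell=\phi_{p/n}(\theta)
  +(1-q^2)\Bigl(\lambda_{p,\ell}-\lambda
  +\frac{2\lambda}{\sqrt n}\sum_kq^k\zeta_k\Bigr)+\OP(\varepsilon_p^2).
\end{equation}

\step{Step 4: the Gaussian limit.}
By \eqref{e:zeta} and independence, for fixed $N$ the sum
$\sum_{k\le N}q^k\zeta_k$ converges in law to a centered Gaussian variable of
variance $\frac\kappa4\sum_{k\le N}(c/\theta^2)^k$. The rest of the sum has $L^1$
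norm at most $\sum_{k>N}(\sqrt\kappa+K+k)\bar q^{\,k}$, a bound which does not
depend on $p$ and vanishes as $N\to\infty$. Hence $\sum_kq^k\zeta_k$ is
asymptotically centered Gaussian with variance $\kappa/(4(1-c/\theta^2))$. Since
$V_c(\theta)=\lambda^2(1-c/\theta^2)$,
\[
  G_{p,\ell}:=\frac{2\lambda(1-q^2)}{\sqrt{\kappa V_c(\theta)}}
  \sum_kq^k\zeta_k\lawto\mathcal N(0,1).
\]
With this definition, the right sides of \eqref{e:ray} and \eqref{e:sam} agree.

\step{Step 5: there is no other outlier.}
The function $\phi_c(\theta)=1+c+\theta+c/\theta$ is strictly increasing for
$\theta>\sqrt c$, and tends to $(1+\sqrt c)^2$ as $\theta\downarrow\sqrt c$. So
once \eqref{e:edge} is known, Lemma~\ref{l:ray} applies to $u_1,\dots,u_L$, with
any $t_*$ strictly between $(1+\sqrt c)^2$ and $\phi_c(\theta_L)$, and it proves
\eqref{e:sam}.

If $L=K$, then $\mu_{K+1}(H)\le\|Z\|^2/n$ by \eqref{e:rank}, and
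Lemma~\ref{l:bid} gives \eqref{e:edge}. The proposition is proved in this case.

If $L<K$, choose $\theta'_{L+1}>\dots>\theta'_K>\sqrt c$, smaller than $\theta_L$
if $L\ge1$. Let $H'$ be obtained from $H$ by replacing $\lambda_{p,k}$ with
$1+\theta'_k$ for $L<k\le K$. Then $H\le H'$ with high probability. All spikes of
$H'$ are supercritical, so the previous case shows that
$\mu_{L+1}(H')\to\phi_c(\theta'_{L+1})$ in probability. Taking $\theta'_{L+1}$
arbitrarily close to $\sqrt c$ proves \eqref{e:edge}.
\end{proof}

\subsection{Proofs of Theorem~\ref{t:main} and Corollary~\ref{c:main}}

By Proposition~\ref{p:pop}, the matrix $H$ of Section~\ref{ss:red} satisfies the
hypotheses of Proposition~\ref{p:sam}. Substituting the expansion of
$\lambda_{p,\ell}$ into \eqref{e:sam} gives \eqref{e:main}. The variable
$W_{p,\ell}$ is a function of $O_p$ and $G_{p,\ell}$ is a function of $Z$, so
they are independent. This proves Theorem~\ref{t:main}.

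In particular $(W_{p,\ell},G_{p,\ell})\lawto(W_\ell,G_\ell)$. If $\tau<\infty$,
then $c=0$ and $p(p^{-2}+n^{-1})\to0$, so multiplying \eqref{e:main} by $p$ gives
(i). Its two forms are equivalent because
$p(\phi_{p/n}(\theta_\ell)-1-\theta_\ell)=(p^2/n)(1+\theta_\ell)/\theta_\ell$. If
$\tau>0$, then $\sqrt n/p\to\tau^{-1/2}$ and $\sqrt n(p^{-2}+n^{-1})\to0$, so
multiplying by $\sqrt n$ gives (ii). The limit in (i) for $\tau=0$ and the limit
in (ii) for $\tau=\infty$ have densities, hence no atom at zero. Changing the
scaling multiplies the variable by $\sqrt n/p\to\infty$ in the first case and by
$p/\sqrt n\to\infty$ in the second, which gives (iii). \qed

\subsection{Proof of Proposition~\ref{p:rest}}

(i) The matrix $U_p^*\widehat\Sigma_pU_p=\Lambda_p^{1/2}ZZ^*\Lambda_p^{1/2}/n$
agrees with $ZZ^*/n$ outside its first $K$ rows and columns. By \eqref{e:rank},
their empirical distribution functions differ by at most $2K/p$.

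\medskip\noindent
(ii) The upper bound follows from \eqref{e:edge}. For the lower bound,
$H\ge Z^*Z/n$, and (MP) implies $\mu_\ell(Z^*Z/n)\ge(1+\sqrt c)^2-\oP(1)$.

\medskip\noindent
(iii) Let $\nu$ be the largest eigenvalue of $n^{-1}\sum_{k>K}z_k^*z_k$, and let
$u$ be a corresponding unit eigenvector, chosen as a function of these rows.
Write $\mu_j=\mu_j(H)$. Then $u^*Hu\ge\nu$, and $\mu_{K+1}\le\nu$ by
\eqref{e:rank}. For $k\le K$ the variable $z_ku$ is standard Gaussian, so
$\rho=\|(H-\nu)u\|=\OP(n^{-1/2})$. By Lemma~\ref{l:bid} and \eqref{e:sam}, there
is $\delta>0$ such that $\mu_K-\nu\ge\delta$ with high probability. Splitting the
sums in \eqref{e:spec} at $j=K$, we obtain on this event
\[
  0\le\sum_j\pi_j(\mu_j-\nu)
  \le\frac{\rho^2}{\delta}-(\nu-\mu_{K+1})\Bigl(1-\frac{\rho^2}{\delta^2}\Bigr).
\]
Hence $\widehat\lambda_{p,K+1}=\nu+\OP(1/n)$. (This is an instance of eigenvalue
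sticking; see \cite{bkyy} for general results.) Now apply (TW) to $\nu$, in
dimension $p-K$. The claims follow because $s_{p-K,n}\sim s_{p,n}$ is of order
$n^{-2/3}$, while $m_{p-K,n}$ and $m_{p,n}$ both equal
$(1+\sqrt{p/n})^2+\mathrm O(1/n)$. \qed

\section{Discussion}\label{s:disc}

\subsection{Where the formulas come from}

The constants of the spiked model can all be read on the vector $v=(q^j)$. Its
norm stays bounded when $q$ stays away from $1$ from below, and this is the
condition $\theta>\sigma^2\sqrt c$. The two factors of $\phi_{p/n}$ are the two
multipliers in \eqref{e:geo}. The factor $1-q^2$, which appears in $V_c$ and in
front of the Haar term, is the normalization $\|v\|^{-2}$. The ratio $p^2/n$
plays no role until the two terms of \eqref{e:main} are compared.

\subsection{Limits of the method}

\emph{Hypotheses.} As in \cite{sv}, the samples are Gaussian and the spikes are
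distinct and fixed in number. Gaussianity enters through Section~\ref{ss:red},
Lemma~\ref{l:bid} and Step~3, so our argument does not replace the resolvent
method for non-Gaussian data.

\emph{Other results of \cite{sv}.} That paper also builds a test from its main
theorem, and its Appendix~B treats general polynomials in $A_p$ and
$O_pB_pO_p^*$. We have not revisited these two topics.

\end{document}
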